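# A short proof of the sure screening property of the F statistic in normal regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Song and Xie (2019) showed that screening groups of covariates by their F statistics retains every active group with high probability. We give a short, self-contained proof. It uses one Gaussian integral, the inequality $1+x\le e^x$, and one application of Markov's inequality to each group. The setting is their normal regression model: active groups have noncentrality at least of order $n^{1-\kappa}$, with $0<\kappa<1/2$, and size at most a fixed fraction, less than one, of the sample size $n$. For thresholds below $cn^{1/2-\kappa}$, with $c$ less than an explicit constant $c_*$, the probability of missing one of $s$ active groups is at most $s\exp(-c_1n^{1-2\kappa})$. This removes two of the three error terms in the original bound and needs no upper bound on the signal. The original statement leaves $c$ unspecified, and we show that the range $c<c_*$ cannot be enlarged under our conditions.

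**KEYWORDS** Chernoff bound; Group screening; Noncentral F distribution; Sure screening property

## 1. Introduction

When a regression problem has far more covariates than observations, it is common to discard most of them before fitting a model. Such a step should keep all relevant covariates with probability tending to one. Fan and Lv (2008) called this the sure screening property and proved it for ranking by marginal correlation. Fan and Song (2010) treated generalized linear models. For covariates that come in known groups, Song and Xie (2019) proposed thresholding a standardized F statistic, and Qiu and Ahn (2020) studied related scores, including the adjusted $R^2$. The main theorem of Song and Xie bounds the probability of missing one of $s$ active groups by

$$
O\Big(s\big[\exp(-c_1n^{1-2\kappa})+\exp(-c_2n^{3/4-3\kappa/2})+\exp(-c_3n^{1/2-\kappa})\big]\Big). \tag{1}
$$

As their article explains, their argument uses an upper bound on the signal to control the variance of the noncentral F statistic. We have not had access to the supplement containing its details, so our comparison is with the article itself.

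A bound of this kind can also be assembled from general tools. Laurent and Massart (2000, Lemma 1) proved deviation inequalities for central chi-square variables, and Birgé (2001, Lemma 8.1) for noncentral ones; Zhang and Zhou (2020) gave matching lower bounds. Baraud, Huet, and Laurent (2003) studied the power of F-tests in finite samples. Rossell (2018) gave bounds for F tails with separate terms for the numerator and the denominator. The shortest existing route that we know to (1) splits the event of a miss at an intermediate level, and then applies Birgé's inequality to the numerator and that of Laurent and Massart to the denominator. Written out in full, it consists of two Chernoff arguments, each with its own second-order estimate of a logarithm, followed by their recombination.

Our proof has a single Chernoff argument and no second-order estimate. We bound the Laplace transform of a chi-square variable by a function of its mean alone. The same bound holds for central and noncentral variables and for both signs of the argument, so it handles the numerator and the denominator together. No event is split, no variance is computed, and no concentration inequality is quoted.

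The ingredients are classical. The exponential form of Markov's inequality is Chernoff's (1952) method. We take the idea of clearing the denominator of a chi-square ratio before applying it from Dasgupta and Gupta (2003), who treat the central case. Exponents of the form obtained in Lemma 1 are familiar from Gaussian concentration and from bounds on the Marcum Q-function (Simon and Alouini 2000). The two-inequality route above can also give our rate, so the contribution is the shorter argument.

Section 2 recalls the procedure, and Sec. 3 states the lemma and the theorem. Section 4 gives examples showing that our explicit assumptions cannot be omitted, and Sec. 5 discusses the scope of the argument. All proofs are in the Supplementary material, which follows Sec. 5.

## 2. Group screening procedure

We use the model of Song and Xie (2019). There is a response $\mathbf Y\in\mathbb R^n$ and there are $r$ groups of covariates. Group $j$ has a fixed $n\times q_j$ design matrix $\mathbf X_j$, with $1\le q_j<n-1$, and regression model

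$$
\mathbf Y=\beta_{0j}\mathbf 1+\mathbf X_j\boldsymbol\beta_j+\boldsymbol\epsilon_j,\qquad \boldsymbol\epsilon_j\sim N(0,\sigma_j^2I_n),\quad \sigma_j>0. \tag{2}
$$

The matrix $(\mathbf 1,\mathbf X_j)$ has full column rank, as the degrees of freedom of the F-test presuppose. Let $\Pi_j$ be the orthogonal projection onto its column space, let $\Pi_0$ be the projection onto the span of $\mathbf 1$, and put $d_j=n-1-q_j$. The procedure has three steps.

(1) Choose a number $m$ of tolerated false positives and set $\delta=\Phi^{-1}(1-m/r)$, where $\Phi$ is the standard normal distribution function.

(2) For each group, compute

$$
F_j=\frac{\|(\Pi_j-\Pi_0)\mathbf Y\|^2/q_j}{\|(I-\Pi_j)\mathbf Y\|^2/d_j},\qquad
\tau_j=\sqrt{2(1+q_j/d_j)},\qquad
\nu_j=\frac{\sqrt{q_j}\,(F_j-1)}{\tau_j}.
$$

(3) Retain the groups in $\hat{\mathcal D}=\{j:\nu_j\ge\delta\}$.

The active set is $\mathcal D=\{j:\boldsymbol\beta_j\ne0\}$, and $s=|\mathcal D|$. The signal of an active group is its noncentrality

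$$
\lambda_j=\|(\Pi_j-\Pi_0)\mathbf X_j\boldsymbol\beta_j\|^2 .
$$

Inactive groups affect the event $\mathcal D\subseteq\hat{\mathcal D}$ only through their number. We therefore require (2) only for $j\in\mathcal D$. Nothing is assumed about dependence between groups.

## 3. Sure screening property

By a chi-square variable we mean a finite sum of squares of independent normal variables with variance one and arbitrary means.

**Lemma 1.** *Let $U$ and $V$ be independent chi-square variables, and let $w>0$ and $u>v>0$. If $EU\ge u^2$ and $wEV\le v^2$, then*

$$
P(U\le wV)\le\exp\left\{-\frac{(u-v)^2}{2(1+w)}\right\}.
$$

A group is missed when its regression sum of squares falls below a multiple of its residual sum of squares. Lemma 1 reduces this event to a comparison of two means, for which the following condition suffices.

(A) There are constants $0<\kappa<1/2$, $0<a<1$, $\sigma>0$ and $C_1>0$ such that every $j\in\mathcal D$ satisfies

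$$
q_j\le a(n-1),\qquad \sigma_j\le\sigma,\qquad \lambda_j\ge C_1n^{1-\kappa}.
$$

**Theorem 1.** *(Sure Screening Property) Assume model (2) for the active groups and Condition (A). Suppose that $\delta<cn^{1/2-\kappa}$, where*

$$
0<c<c_*:=\frac{C_1}{\sigma^2}\sqrt{\frac{1-a}{2a}} .
$$

*Then*

$$
P(\mathcal D\subseteq\hat{\mathcal D})\ge1-s\exp(-c_1n^{1-2\kappa}),\qquad
c_1=\frac{(1-a)(A-B)^2}{16(1+A)^2}>0,
$$

*where $A=C_1/\sigma^2$ and $B=c\sqrt{2a/(1-a)}$.*

The error term is the first of the three terms in (1), so the conclusion implies that of Song and Xie. To compare hypotheses, recall that they work in model (2), with $q_j=a_jn$ for constants $a_j<1$, under two conditions.

(C1) The eigenvalues of $\mathbf X_j^T\mathbf X_j/n$ are bounded away from zero and infinity. The errors have variance $\sigma^2$ and a bounded absolute moment of some order greater than four.

(C2) Every active group satisfies $C_1n^{1-\kappa}<\lambda_j<C_2n^{5/4-\kappa/2}$.

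Condition (A) keeps only the variance from (C1) and the lower bound from (C2). We read the assumption on group sizes uniformly, as $a_j\le\bar a<1$ for the active groups, which is automatic for a fixed finite active set. Then (A) holds for any $a\in(\bar a,1)$ and all large $n$. Since $c_*$ is continuous in $a$, every $c$ below its value at $\bar a$ is covered.

## 4. Examples

The original statement does not specify $c$ or mention uniformity of the $a_j$. Also, its Condition (C1) mentions only moments, although its model has normal errors. The next result shows that the restriction on $c$, the uniform bound on group sizes and normality cannot simply be dropped, even for the weaker bound (1).

**Proposition 1.** *Fix $\kappa\in(0,1/2)$, $a\in(0,1)$, $C_1>0$ and $\sigma=1$. For each item below there is a sequence of models with a single active group, of size $q$, that satisfies (C1), (C2) and the stated properties for large $n$.*

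*(i) The errors are normal, $q=\lfloor a(n-1)\rfloor$, $\delta<c_*n^{1/2-\kappa}$, and the probability of missing the group tends to $\Phi(-1)>0$.*

*(ii) The errors are normal, $q=n-2$, and the probability of missing the group tends to one whenever $\delta\to\infty$.*

*(iii) The errors are independent and identically distributed with a finite fifth moment, $q=\lfloor a(n-1)\rfloor$, and for any $\delta\ge0$ the probability of missing the group is at least a positive constant times $n^{-3}$.*

By (i), the bound (1) can fail for every $c\ge c_*$.

Song and Xie also take $r=O(\exp(n^{1-2\kappa}))$, and this leaves no further values of $c$ to treat. If $c_*\le\sqrt2$, the example in (i) satisfies this growth condition, as its proof shows. If $c_*>\sqrt2$, the growth condition and $m\ge1$ give

$$
\delta\le\sqrt{2\log r}\le(\sqrt2+o(1))\,n^{1/2-\kappa}.
$$

Theorem 1 then applies for large $n$ with any $c\in(\sqrt2,c_*)$, whatever bound on $\delta$ was first assumed.

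## 5. Discussion

The upper bound in (C2) is unnecessary because screening does not require $F_j$ to be close to its mean. It requires only that $F_j$ exceed a threshold, and the bound in Lemma 1 improves as the signal grows. The eigenvalue condition is unnecessary because the law of $F_j$ depends on the design only through $q_j$ and $\lambda_j$.

Like the original theorem, Theorem 1 assumes that (2) holds for each active group. If $\mathbf Y$ is normal with covariance $\sigma_j^2I_n$ but its mean lies outside the column space of $(\mathbf 1,\mathbf X_j)$, the residual sum of squares becomes noncentral. Lemma 1 allows this. The lack of fit then enters $EV$, however, and a lower bound on $\lambda_j$ alone no longer ensures the required gap between the two means.

## Supplementary material

### S1. Proof of Lemma 1

Let $Z\sim N(\mu,1)$ and $t>-1$. Completing the square, and then using $\frac1{1+t}=1-\frac t{1+t}\le e^{-t/(1+t)}$, gives

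$$
Ee^{-tZ^2/2}=\frac1{\sqrt{1+t}}\exp\left\{-\frac{t\mu^2}{2(1+t)}\right\}\le\exp\left\{-\frac{t\,EZ^2}{2(1+t)}\right\}.
$$

Multiplying over independent summands, the same upper bound holds with any chi-square variable in place of $Z^2$. For $0<t<1/w$, apply it to $U$ at $t$ and to $V$ at $-wt$. By Markov's inequality and independence,

$$
P(U\le wV)\le Ee^{-tU/2}\,Ee^{wtV/2}\le\exp\left\{-\frac{tu^2}{2(1+t)}+\frac{tv^2}{2(1-wt)}\right\}.
$$

Take $t=(u-v)/(v+wu)$, which lies in $(0,1/w)$. Then

$$
\frac t{1+t}=\frac{u-v}{(1+w)u},\qquad \frac t{1-wt}=\frac{u-v}{(1+w)v},
$$

so the exponent equals $-(u-v)^2/\{2(1+w)\}$. ∎

### S2. Proof of Theorem 1

Fix $j\in\mathcal D$ and write $q,d,\tau$ for $q_j,d_j,\tau_j$. The projections $\Pi_j-\Pi_0$ and $I-\Pi_j$ have orthogonal ranges, of dimensions $q$ and $d$. Taking coordinates in orthonormal bases of these ranges shows that

$$
U=\|(\Pi_j-\Pi_0)\mathbf Y\|^2/\sigma_j^2,\qquad V=\|(I-\Pi_j)\mathbf Y\|^2/\sigma_j^2
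$$

are independent chi-square variables, with $EU=q+\lambda_j/\sigma_j^2$ and $EV=d$. Define positive numbers $u,v,w$ by

$$
u^2=q+An^{1-\kappa},\qquad v^2=q+Bn^{1-\kappa},\qquad w=v^2/d .
$$

Then $EU\ge u^2$ and $wEV=v^2$. Also $u>v$, because $c<c_*$ means $B<A$.

We have $q\tau^2=2(n-1)q/d\le2an/(1-a)$. If group $j$ is missed, then $\nu_j<cn^{1/2-\kappa}$, and hence

$$
dU/V=qF_j=q+\nu_j\tau\sqrt q\le v^2 ,
$$

that is, $U\le wV$. Since $v^2<u^2\le(1+A)n$ and $d\ge(1-a)n/2$,

$$
(u-v)^2=\frac{(u^2-v^2)^2}{(u+v)^2}\ge\frac{(A-B)^2n^{1-2\kappa}}{4(1+A)},\qquad
1+w=\frac{n-1+Bn^{1-\kappa}}{d}\le\frac{2(1+A)}{1-a}.
$$

Lemma 1 gives $P(j\notin\hat{\mathcal D})\le\exp(-c_1n^{1-2\kappa})$. Summing over the $s$ active groups proves the theorem. ∎

### S3. Proof of Proposition 1

This proof is not needed for Theorem 1. Let $\mathbf e_1$ be the first coordinate vector. In all three cases $q\le n-2$, so the active group can be given $q$ orthogonal columns of length $\sqrt n$, all orthogonal to $\mathbf 1$ and $\mathbf e_1$. Choose its coefficients so that $\lambda=C_1n^{1-\kappa}+1$. With the errors specified below, (C1) and (C2) hold.

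Let $U$ and $V$ be the regression and residual sums of squares. Then $EU=q+\lambda=O(n)$, and the group is missed exactly when

$$
U<wV,\qquad\text{where now } w=(q+\delta\tau\sqrt q)/d .
$$

*(i)* Take standard normal errors. Put $z=c_*n^{1/2-\kappa}$, $m=1$ and $r=\lceil1/(1-\Phi(z-1))\rceil$. Then $(1-\Phi(\delta))/(1-\Phi(z-1))\to1$. The derivative of $-\log(1-\Phi(x))$ is at least $x$, so $\delta=z-1+o(1)$. In particular, $\delta<z$ for large $n$.

For $z\ge1$ we also have $1-\Phi(z-1)\ge e^{-z^2/2}/\sqrt{2\pi}$. Hence $r=O(\exp(n^{1-2\kappa}))$ when $c_*\le\sqrt2$, as claimed in Sec. 4.

Since $\tau\sqrt q=\sqrt{2an/(1-a)}\,(1+O(1/n))$, we have $\lambda/(\tau\sqrt q)=z+o(1)$ and $w\sim q/d$. Therefore

$$
E(U-wV)=\lambda-\delta\tau\sqrt q\sim\tau\sqrt q,\qquad
\operatorname{Var}(U-wV)=2q+4\lambda+2w^2d\sim\tau^2q .
$$

Write $U=U_0+2\sqrt\lambda\,Z+\lambda$, where $U_0$ is a central chi-square variable with $q$ degrees of freedom, independent of $V$, and $Z$ is standard normal. The middle term is $o_P(\sqrt n)$. The central limit theorem for $U_0$ and $V$ shows that $(U-wV)/(\tau\sqrt q)$ converges in law to $N(1,1)$. Thus $P(U<wV)\to\Phi(-1)$.

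*(ii)* Take standard normal errors. Here $d=1$ and $w\ge\delta q$ for large $n$, so $U/w\to0$ in probability. The variable $V$ has the fixed law $\chi_1^2$, which has no atom at zero. Hence $P(U<wV)\to1$.

*(iii)* Let the errors $\epsilon_1,\dots,\epsilon_n$ be independent Student $t_6$ variables, rescaled to variance one. Let $\bar\epsilon$ be the average of $\epsilon_2,\dots,\epsilon_n$. By the choice of columns, $U$ does not depend on $\epsilon_1$. The vector $\mathbf e_1-\mathbf 1/n$ lies in the residual space, and projecting onto it gives

$$
V\ge(1-1/n)(\epsilon_1-\bar\epsilon)^2 .
$$

The event $G=\{U\le4EU,\ \bar\epsilon\le0\}$ is independent of $\epsilon_1$. By Markov's inequality and symmetry, $P(G)\ge1/4$. For $\delta\ge0$ we have $w\ge q/d\to a/(1-a)$. So for a sufficiently large constant $M$ and all large $n$, the group is missed on $G\cap\{\epsilon_1>M\sqrt n\}$. This event has probability at least $\tfrac14P(\epsilon_1>M\sqrt n)$, which is of order $n^{-3}$. ∎
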